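# Undecidability of the Rules of Redundancy for Sets of Desirable Gambles

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the notion of epistemic irrelevance that Moral defined in 2001 on coherent sets of desirable gambles, the redundancy axiom $I(X,Y|X)$ can fail. It holds exactly when the set about $(X,Y)$ can be rebuilt from its marginal on $X$ and its conditionals given $X$. We ask which instances of this axiom, for groups of variables, follow from which others. For variables with arbitrary finite sets of at least two values, we show that this problem is undecidable and that the valid rules are not recursively enumerable. Hence no effective list of graphoid-like properties is complete for this notion of irrelevance. In contrast, if every statement involves all the variables, a single rule, closure under union, is complete.

**Keywords.** Desirable gambles, epistemic irrelevance, redundancy, marginal extension, implication problem, undecidability.

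## 1 Introduction

A coherent set of desirable gambles [15] determines a credal set, and it also says how to condition on events of probability zero. Moral [12] studied the graphoid axioms in this model. His definition of epistemic irrelevance is stronger than those of Cozman and Walley [1] and of De Bock and de Cooman [2]. Besides asking that certain conditional sets agree, it asks that the joint set be recoverable from a marginal set and conditional sets. He proved several graphoid properties for it and observed that redundancy, $I(X,Y|X)$, is not among them.

An instance of redundancy thus carries information. It says that the model can be specified with $X$ before $Y$, a fact that Moral proposed to use for orienting arcs. We write it $X\to Y$. Some instances follow from others: for example, $X\to Y$ and $(X,Y)\to Z$ imply $X\to Z$. What are all the rules of this kind? The question does not arise for probabilistic independence or for the weaker notions of irrelevance, where every instance is true. To our knowledge it has not been considered before.

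We prove that, for finite variables with at least two values each and no upper bound on their number of values, no algorithm recognizes the valid rules, or even lists them. The closest earlier results concern statements of independence. Studený [14] showed that probabilistic conditional independence has no finite axiomatization. Li [9] and Kühne and Yashfe [8] showed that its implication problem is undecidable, as Herrmann [6] had done for embedded database dependencies. These results do not carry over directly, because the least informative set of gambles of any single probability satisfies *all* our statements.

Our source of undecidability is a theorem of [8] on matroids. The work lies in expressing it through redundancy alone, which takes three steps.

- If $X\to Y$ and $Y\to X$, then either the joint set is vacuous, or it is the least informative set of a credal set whose members share one support.
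- A certain rule for three variables holds in the second case and fails in the first. The failure of a conclusion can therefore force a variable to be vacuous.
- A vacuous variable lets redundancy statements impose dependencies on the support of other variables.

Section 2 fixes the notation. Section 3 studies pairs that decompose in both directions. Section 4 proves the union rule and the last two steps above. Section 5 contains the main theorem, and Section 6 the conclusions.

## 2 Desirable Gambles and Redundancy

Every variable takes values in a finite set with **at least two** elements. A set of variables is treated as one variable with values in the Cartesian product, and $XY$ stands for $(X,Y)$. Unless we say otherwise, the letters in a statement denote disjoint nonempty sets of variables. We write $I_x$ for the indicator of $\{X=x\}$.

### 2.1 Coherent Sets and Credal Sets

A set $\mathcal D$ of gambles is *coherent* if it does not contain $0$, contains every nonzero $f\ge0$, and is closed under sums and multiplication by positive numbers. Put $\mathcal D^0=\mathcal D\cup\{0\}$. We often use two consequences. A gamble that dominates an element of $\mathcal D^0$ is in $\mathcal D^0$. If a sum of elements of $\mathcal D^0$ is $\le0$, all its terms are $0$.

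The marginal $\mathcal D(X)$ consists of the gambles in $\mathcal D$ that depend only on $X$. The credal set $\mathcal M=\{P:E_P[f]\ge0\ \forall f\in\mathcal D\}$ is nonempty, compact and convex, and [15]

$$\underline E[f]:=\sup\{\alpha:f-\alpha\in\mathcal D\}=\min_{P\in\mathcal M}E_P[f].$$

So $\underline E[f]>0$ implies $f\in\mathcal D$, and the credal set $\mathcal M(X)$ of $\mathcal D(X)$ consists of the marginals of the members of $\mathcal M$. Lower and upper probabilities are written $\underline P$ and $\overline P$. A quantity is *precise* if it is the same for all $P\in\mathcal M$. We say that $\mathcal M$ has *constant support* if all its members have the same support.

The least informative coherent set with a given credal set is

$$\{f:\underline E[f]>0\}\cup\{f:f\ge0,\ f\ne0\}.$$

We call such a set *minimal*, and write $\mathcal D_P$ for the minimal set of $\{P\}$. A set is *firm* if it is minimal and its credal set has constant support. It is *vacuous* if it contains only nonnegative gambles or, equivalently, if $\mathcal M$ contains every point mass. These three properties pass to marginals, and no set is both firm and vacuous.

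### 2.2 Redundancy Statements

We write $X\to Y$ for Moral's statement $I(X,Y|X)$, which in his notation is $\mathcal D(X,Y)=\mathcal D_m(X)\otimes\mathcal D_v(Y|X)$. Explicitly [12, Section 2.3], it says that every $f\in\mathcal D^0(XY)$ has a *decomposition along* $X$:

$$f=m+\sum_xk_x,\qquad m\in\mathcal D^0(X),\qquad k_x=(f-m)I_x\in\mathcal D^0(XY).\tag{1}$$

A nonnegative gamble always has one, with $m=0$. So a vacuous set satisfies every statement.

A *rule* consists of finitely many such statements as premises and one as conclusion. It is *valid* if, for every choice of the sets of values, every coherent set that satisfies the premises satisfies the conclusion.

There is a weaker property that involves only the credal set. Let $P,Q$ be distributions with $Q(x)>0$. *Pasting $Q$ into $P$ at $x$* gives the distribution that equals $P$ outside $\{X=x\}$ and $P(x)Q(\cdot|x)$ on it. We write $X\rightsquigarrow Y$ if $\mathcal M(XY)$ is closed under pasting at values of $X$. This is the rectangularity of Epstein and Schneider [3]. The symbols $\leftrightarrow$ and $\leftrightsquigarrow$ mean that a relation holds in both directions.

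**Lemma 1**

*(a) $X\to Y$ implies $X\rightsquigarrow Y$. If, in addition, every gamble of $\mathcal D(XY)$ that vanishes outside $\{X=x\}$ is nonnegative, then $\mathcal M(XY)$ is closed under arbitrary redistributions of mass within $\{X=x\}$.*

*(b) $X\rightsquigarrow Y$ and $XY\rightsquigarrow Z$ imply $X\rightsquigarrow YZ$, and hence $X\rightsquigarrow Z$.*

*(c) If $X\rightsquigarrow Y$ and $\mathcal M(X)$ has constant support, then every gamble $f$ about $XY$ with $\underline E[f]>0$ decomposes along $X$. So if $\mathcal D(XY)$ is also minimal, then $X\to Y$.*

**Proof.-** (a) The modified distribution gives a nonnegative expectation to each term of (1).

(b) Let $P'$ be the result of pasting $Q$ into $P$ at $x$, where $P,Q\in\mathcal M(XYZ)$. Some member of $\mathcal M(XYZ)$ has the same marginal on $XY$ as $P'$. At each $(u,y)$ with $P'(u,y)>0$, paste into this member $Q$ if $u=x$, and $P$ otherwise. The result is $P'$. The last claim follows by marginalizing.

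(c) For $x$ in the support, let $\mu(x)$ be the minimum of $E_Q[f|x]$ over $\mathcal M(XY)$. Pasting minimizers into any $P\in\mathcal M(XY)$ shows that $\sum_xP(x)\mu(x)\ge\underline E[f]$. Take $0<\varepsilon<\underline E[f]$. Put $m(x)=\mu(x)-\varepsilon$ on the support and $m(x)=\min f$ elsewhere. Then $\underline E[m]>0$. On the support, $\underline E[k_x]\ge\varepsilon\underline P(x)>0$, and elsewhere $k_x\ge0$. ■

We also need to join sets about overlapping groups of variables. The next fact is known; see [12, Section 2.1] and [11].

**Lemma 2** *Let $\mathcal D_1(XY)$ and $\mathcal D_2(YZ)$ be coherent, with the same marginal on $Y$. The nonzero gambles $f\ge g_1+g_2$ with $g_i\in\mathcal D_i^0$ form a coherent set with marginals $\mathcal D_1$ and $\mathcal D_2$. Its credal set consists of all distributions whose two marginals lie in the respective credal sets.*

**Proof.-** The gamble $\max_zg_2$ is in $\mathcal D_2^0(Y)=\mathcal D_1^0(Y)$. If $f\ge g_1+g_2$ depends only on $XY$, then $f\ge g_1+\max_zg_2$, so $f\in\mathcal D_1^0$. The other marginal is symmetric. Taking $f=0$ shows that $g_1+g_2\le0$ forces $g_1=g_2=0$, which gives coherence. The last claim is immediate. ■

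## 3 Decomposition in Both Directions

For a pair $X,Y$ we call the events $\{X=x\}$ *rows*, the events $\{Y=y\}$ *columns*, and their intersections *cells*. Two values $x,y$ are *partners* if $\overline P(x,y)>0$.

It is known that overlapping decompositions are restrictive. Gorman [5] showed this for utility functions, and Hu [7] for variables that are independent of each other under a sublinear expectation. The results of this section are in the same spirit, but they assume no independence and allow any pattern of zero probabilities.

**Lemma 3** *Let $X\leftrightsquigarrow Y$ and $\underline P(y)>0$. If $x$ has a partner other than $y$, then $P(x|y)$ is precise.*

**Proof.-** For $P\in\mathcal M(XY)$ put $\alpha=P(X=x,Y\ne y)$, $\beta=P(x,y)$ and $\gamma=P(y)$. The ratio $\alpha/\gamma$ attains a positive maximum.

Suppose that two maximizers $P,P'$ had $\beta'/\gamma'<\beta/\gamma$. Then $\beta'/\alpha'<\beta/\alpha$. Pasting $P'$ into $P$ at $x$ would increase $\alpha$ and decrease $\gamma$, which is impossible. So all maximizers have the same $\beta/\gamma$.

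Pasting any $Q\in\mathcal M(XY)$ into a maximizer at $y$ leaves $\alpha$ and $\gamma$ unchanged. It therefore gives a maximizer with $\beta/\gamma=Q(x|y)$. ■

**Theorem 1** *If $X\leftrightarrow Y$, then $\mathcal D(XY)$ is vacuous or firm.*

**Proof.-** Write $\mathcal D^0$ for $\mathcal D^0(XY)$. Each step below also holds with rows and columns exchanged.

In the first two steps we decompose a gamble $f\in\mathcal D^0$ along $Y$ as $f=n+l$, where $n\in\mathcal D^0(Y)$ and $lI_y\in\mathcal D^0$ for all $y$. We then decompose both parts along $X$, as $n=m+\sum_uk_u$ and $l=m'+\sum_uk'_u$. With $\sigma=m+m'\in\mathcal D^0(X)$, we have

$$(f-\sigma(u))I_u=k_u+k'_u\in\mathcal D^0\quad\text{for every row }u.\tag{2}$$

*Step 1. If $f\in\mathcal D^0$ vanishes outside row $x$, and $f-\varepsilon I_x\notin\mathcal D^0$ for all $\varepsilon>0$, then $f\ge0$.*

By (2) and the two hypotheses, $\sigma(u)\le0$ for every $u$. Hence $m=m'=0$. For a row $u\ne x$, (2) now gives $k_u=0$, so $n$ vanishes on that row. As $n$ depends only on $Y$, we get $n=0$. Thus $f(x,y)I_xI_y=lI_y\in\mathcal D^0$ for every $y$, and $f\ge0$.

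*Step 2. If $f\in\mathcal D^0(X)$ and $\underline E[f]=0$, then $f\ge0$.*

There is a row $x$ with $f-\varepsilon I_x\notin\mathcal D^0$ for all $\varepsilon>0$, since otherwise a sum over the rows would give $\underline E[f]>0$. By (2), $f\ge\sigma$. By the choice of $x$, $f(x)=\sigma(x)$, and so $k_x=0$. Therefore $n$ is constant on row $x$, and hence everywhere. From $n\in\mathcal D^0$ and $f-n\in\mathcal D^0$ we get $0\le n\le\underline E[f]=0$.

It follows that $fI_y\in\mathcal D^0$ for every $y$. For some $y$ we have $fI_y-\varepsilon I_y\notin\mathcal D^0$ for all $\varepsilon>0$, again because $\underline E[f]=0$. Step 1 gives $fI_y\ge0$ for this $y$. As $f$ depends only on $X$, $f\ge0$.

*Step 3. The set $\mathcal D(XY)$ is minimal.*

Let $f\in\mathcal D^0$ with $\underline E[f]=0$. Whenever $f$ is a sum of elements of $\mathcal D^0$, each term has lower prevision $0$. So in (1) we have $m\ge0$ by Step 2. Hence each $fI_x=k_x+mI_x$ is in $\mathcal D^0$, and it has lower prevision $0$. The same argument along $Y$, applied to $fI_x$, gives $fI_xI_y\in\mathcal D^0$. So $f\ge0$.

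*Step 4. If $\mathcal M(XY)$ does not have constant support, then $\mathcal D(XY)$ is vacuous.*

Call an event *mixed* if its lower probability is zero and its upper probability is positive. A gamble that vanishes outside a mixed row has lower prevision at most $0$, so by Step 3 it is desirable only if it is nonnegative. By Lemma 1(a), mass can be moved freely within a mixed row. In particular, all its cells are mixed.

Let $(x,y)$ be a mixed cell. Then $x$ has a partner other than $y$: otherwise row $x$ would be mixed, and so would all its cells. If $\underline P(y)>0$, Lemma 3 would make $P(x,y)$ a fixed multiple of $P(y)$, and the cell would not be mixed. So column $y$ is mixed and, symmetrically, so is row $x$.

By assumption there is a mixed cell. It follows that all cells, rows and columns are mixed. Moving mass within the rows and then within one column produces any point mass. ■

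**Example 1** *A firm set with $X\leftrightarrow Y$ need not be precise. Let $X,Y$ be binary, and let $\mathcal M$ be given by $P(X=Y)=1$ and $1/3\le P(X=0)\le2/3$. Pasting changes nothing, so the minimal set satisfies $X\leftrightarrow Y$ by Lemma 1(c). If the bounds on $P(X=0)$ are dropped, $X\leftrightsquigarrow Y$ still holds. By Theorem 1, however, no coherent set with that credal set satisfies $X\leftrightarrow Y$.*

## 4 Rules for Redundancy

### 4.1 Statements Involving All the Variables

In probability theory, the independence statements that involve all the variables have a finite axiomatization [4]. The same is true here. We regard $\emptyset\to V$ and $V\to\emptyset$ as true.

**Theorem 2** *Let $V$ be a finite set of variables. A family $\mathcal F$ of subsets of $V$ equals $\{A:A\to V\setminus A\}$ for some choice of values and some coherent set if and only if it contains $\emptyset$ and $V$ and is closed under union.*

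**Proof.-** For necessity, let $V=CXYW$, with $C$ possibly empty. Assume $CX\to YW$ and $CY\to XW$. We must prove $CXY\to W$.

After a decomposition along $CX$, it remains only to decompose gambles of the form $gI_c$, with $g$ about $XYW$. In a decomposition of $gI_c$ along $CX$, the term $m$ is $\le0$ outside $\{C=c\}$, so $mI_c\in\mathcal D^0$. Hence the coherent set $\{g:gI_c\in\mathcal D\}$ satisfies $X\to YW$, and likewise $Y\to XW$. We may therefore assume that $C$ is empty. Applying (1) to gambles about $XY$ then gives $X\leftrightarrow Y$, so Theorem 1 applies.

Let $f\in\mathcal D^0$. If $\mathcal D(XY)$ is vacuous, or if $\underline E[f]=0$, then the term $m$ in (1) is nonnegative. The argument of Step 3 gives $fI_xI_y\in\mathcal D^0$ for all $x,y$, which is a decomposition along $XY$.

In the remaining case $\mathcal D(XY)$ is firm and $\underline E[f]>0$. By Lemma 1(c) it suffices to prove $XY\rightsquigarrow W$. Let $x,y$ be partners. If $x$ is the only partner of $y$, pasting at $(x,y)$ is the same as pasting at $y$. Otherwise $P(y|x)$ is precise by Lemma 3, so pasting $Q$ into $P$ at $x$ does not change the mass of the cell $(x,y)$. Pasting the result into $P$ at $y$ then amounts to pasting $Q$ into $P$ at $(x,y)$.

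For sufficiency, the vacuous set realizes the family of all subsets, so let $\mathcal F$ be another family. For each $L\subseteq V$ outside $\mathcal F$, closure under union provides a variable $v_L\in L$ that belongs to no member of $\mathcal F$ contained in $L$.

Draw such an $L$ uniformly. Then draw two independent bits $\xi,\eta$, where $\xi$ is fair and $P(\eta=1)=\theta_L$. Every variable reports $L$. In addition, $v_L$ reports $\xi$, and the variables outside $L$ report both bits. Add impossible values where needed, so that each variable has at least two. Let the $\theta_L$ vary separately in $[1/3,2/3]$, and take the minimal set of this credal set. It is firm, so $\to$ and $\rightsquigarrow$ coincide.

Consider a possible value of a nonempty set $A$, reporting $L$.

- If $A\not\subseteq L$, the value reveals the whole outcome, and pasting changes nothing.
- If $A\subseteq L$ and $v_L\notin A$, pasting only replaces $\theta_L$.
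- If $v_L\in A\subseteq L$, pasting can make $\eta$ depend on $\xi$, and so leaves the credal set.

The last case occurs for some $L$ exactly when $A\notin\mathcal F$. ■

### 4.2 A Rule for Constant Supports

Statements about different marginals are related in less obvious ways.

**Theorem 3** *Let $\mathcal M(X)$, $\mathcal M(Y)$ and $\mathcal M(Z)$ have constant support. If*

$$X\leftrightsquigarrow Y,\qquad XY\rightsquigarrow Z,\qquad Z\rightsquigarrow X,\qquad Z\rightsquigarrow Y,$$

*then $Z\rightsquigarrow XY$.*

**Proof.-** By Lemma 1(b), $X\rightsquigarrow YZ$ and $Y\rightsquigarrow XZ$. So $\leftrightsquigarrow$ holds for each of the three pairs. For $P,Q\in\mathcal M=\mathcal M(XYZ)$ write $\lambda(\cdot)=Q(\cdot)/P(\cdot)$.

Let $x,y$ be partners. If $x$ has no other partner in $Y$, then $P(x,y)=P(x)$. Otherwise $P(x,y)$ is a fixed positive multiple of $P(y)$, by Lemma 3. So $P(x,y)>0$ throughout $\mathcal M$, and

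$$\lambda(x,y)=\begin{cases}\lambda(x)&\text{if $x$ has a single partner in $Y$,}\\ \lambda(y)&\text{otherwise.}\end{cases}\tag{3}$$

The same holds for every ordered pair of the three variables.

Fix $z$ in the support, and let $\Sigma$ be the set of $(x,y)$ with $\overline P(x,y,z)>0$. If $|\Sigma|=1$, pasting at $z$ changes nothing. Otherwise $z$ has two partners in $X$ or two in $Y$, say in $X$. By Lemma 3, $P(z|x)$ is precise for every $x$ in the support. Pasting $Q$ into $P$ at a single $(x,y)\in\Sigma$ changes $P(z|x)$ by $P(y|x)\,[Q(z|x,y)-P(z|x,y)]$. So $P(z|x,y)$ is precise and positive on $\Sigma$, and

$$\lambda(x,y,z)=\lambda(x,y)\quad\text{for }(x,y)\in\Sigma.\tag{4}$$

Let $P^X$ equal $P$ outside $\{Z=z\}$ and $P(z)Q(x|z)P(y|x,z)$ on it. We claim that $P^X\in\mathcal M$. Its marginal on $X$ is in $\mathcal M(X)$, because $Z\rightsquigarrow X$. Its conditional given any $x$ in the support is that of $P$. This is clear if $z$ is the only partner of $x$ in $Z$. If $x$ has a partner other than $z$, it holds because $Q(x|z)=P(x|z)$ by Lemma 3. The claim now follows from $X\rightsquigarrow YZ$. The distribution $P^Y$, defined symmetrically, is in $\mathcal M$ too.

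Replacing $P$ by $P^X$ does not affect the result of pasting $Q$ at $z$. So we may assume that $\lambda(x,z)=\lambda(z)$ for all partners $x$ of $z$. We show that $P^Y$ is then the pasted distribution. For this it suffices that, for fixed $y$, the ratio $\lambda(x,y,z)$ be the same for all $x$ with $(x,y)\in\Sigma$.

If $x$ has a single partner in $Y$, then $\lambda(x,y,z)=\lambda(x,z)=\lambda(z)$. Otherwise $\lambda(x,y,z)=\lambda(y)$, by (3) and (4). Suppose that both kinds of $x$ occur. Then

$$\lambda(y,z)=\sum_xP(x|y,z)\lambda(x,y,z)$$

is an average of $\lambda(y)$ and $\lambda(z)$ with positive weights. By (3) it also equals one of them. Hence $\lambda(y)=\lambda(z)$. ■

**Example 2** *The rule fails for vacuous variables. Let $X,Y,Z$ be binary, and let $\mathcal M$ be given by $P(0,0,0)=P(0,0,1)$. Then $XY\rightsquigarrow Z$, and the marginal on each pair contains all distributions. But pasting the uniform distribution on these two points into the point mass at $(1,1,0)$, at $Z=0$, gives the point mass at $(0,0,0)$. This is not in $\mathcal M$.*

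### 4.3 Vacuous Variables and Supports

Let $N$ be a set of variables and $S$ a nonempty set of values of $N$. Subscripts denote projections. Let $A\in N$, and let $B,C\subseteq N$ be disjoint. Here $C$ may be empty and $B$ may equal $\{A\}$.

We say that $S$ satisfies the *dependency* $(A,B|C)$ if, whenever $s,s'\in S$ agree on $C$, some element of $S$ agrees with $s$ on $A$ and $C$ and with $s'$ on $B$. These are embedded dependencies of database theory [6]. We need two cases:

- $(A,B|\emptyset)$ with $A\notin B$ says that $S_{AB}=S_A\times S_B$;
- $(A,A|C)$ says that $A$ is a function of $C$ on $S$.

**Lemma 4** *Let $\mathcal M(N)$ have constant support $S$, and let $Y\notin N$ be a variable with $\mathcal D(Y)$ vacuous. If $A\to Y$ and $CY\to B$, then $S$ satisfies $(A,B|C)$.*

**Proof.-** Let $s,s'\in S$ agree on $C$, and put $a=s_A$, $c=s_C$ and $b=s'_B$. Take values $y\ne y'$ and $P,P'\in\mathcal M(NY)$ with $P(y)=P'(y')=1$.

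In the marginal on $AY$, paste $P$ into $P'$ at $a$. The result is the marginal of some $Q\in\mathcal M(NY)$. Under $Q$ the events $\{Y=y\}$ and $\{A=a\}$ coincide almost surely, so $Q(c,y)=Q(a,c)>0$.

In the marginal on $CYB$, paste $Q$ into $P$ at $(c,y)$. The result gives $(c,b)$ the probability $P(c)Q(b|a,c)$. This is positive, because $s'\in S$ and the support is constant. So $Q(A=a,B=b,C=c)>0$, as required. ■

## 5 Undecidability

A matroid on a finite set $\Gamma$, with rank function $\rho$, *has a code* if for some $d\ge2$ there is a set $S\subseteq\mathbb Z_d^\Gamma$ with $|S_J|=d^{\rho(J)}$ for all $J\subseteq\Gamma$. Such sets are the almost affine codes of [13]. A matroid has a code exactly when it is entropic ([10]; see [8, Section 1.1.1]). In these terms, Kühne and Yashfe [8, Theorem 1.2] proved the following.

> *No algorithm decides whether a given matroid has a code.*

Deleting elements of rank zero does not affect this property, so we assume that there are none. From the matroid we build a rule that is valid exactly when there is no code.

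### 5.1 The Rule of a Matroid

Let $N$ consist of variables $X_e,X'_e$ for $e\in\Gamma$ and one more variable $R$. Write $X_J=\{X_e:e\in J\}$. Let $\Delta$ consist of the following dependencies.

- For $e\in\Gamma$ and nonempty $J\subseteq\Gamma\setminus\{e\}$: the dependency $(X_e,X_e|X_J)$ if $\rho(J\cup\{e\})=\rho(J)$, and $(X_e,X_J|\emptyset)$ otherwise.
- For $e\in\Gamma$: the dependencies $(X'_e,R|\emptyset)$, $(X'_e,X_e|\emptyset)$, $(R,R|X_eX'_e)$ and $(X_e,X_e|RX'_e)$.

The second group is a standard device for equating cardinalities; compare [9].

**Lemma 5**

*(a) If some $S$ with $|S_R|\ge2$ satisfies $\Delta$, then the matroid has a code.*

*(b) If the matroid has a code, then there are $d\ge2$ and a distribution $\pi$ of $N$ such that every single variable is uniform on $\mathbb Z_d$, and $A$ is independent of $B$ given $C$ for each $(A,B|C)\in\Delta$.*

**Proof.-** (a) Put $d=|S_R|$. Among the elements of $S$ with a fixed possible value of $X'_e$, all values in $S_R$ and in $S_{X_e}$ occur, and they determine each other. So $|S_{X_e}|=d$. The first group of dependencies gives $|S_{X_J}|=d^{\rho(J)}$ by induction on $|J|$.

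(b) In a code $S$, each element of $S_J$ has between $1$ and $d$ extensions to $S_{J\cup\{e\}}$. By counting, it has exactly $1$ if the rank stays the same and exactly $d$ otherwise. So the uniform distribution on $S$ has uniform marginals on all the $S_J$, and it satisfies the first group. Let $R$ be uniform and independent of $X_\Gamma$, and put $X'_e=R+X_e$. ■

The rule uses further variables $H_1,H_2,Z_1,Z_2,T,W_1,W_2$, and one variable $Y_\delta$ for each $\delta\in\Delta$. Put $H=H_1H_2$ and $Z=Z_1Z_2$. The premises are:

**P1.** $N\leftrightarrow W_1$ and $RT\leftrightarrow W_2$.

**P2.** $H_1\leftrightarrow H_2$, $\;Z_1\leftrightarrow Z_2$, $\;H_1\leftrightarrow Z$, $\;H_2\leftrightarrow Z$, $\;H\to Z$, $\;HZ\to R$, $\;R\to Z_1$ and $R\to Z_2$.

**P3.** $RZ\to T$.

**P4.** $A\to Y_\delta$ and $CY_\delta\to B$, for each $\delta=(A,B|C)\in\Delta$.

**P5.** $H_1\leftrightarrow Y_\delta$, for each $\delta\in\Delta$.

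The conclusion is $R\to T$.

**Lemma 6** *If the matroid has no code, the rule is valid.*

**Proof.-** Let $\mathcal D$ satisfy the premises. By P1 and Theorem 1, $\mathcal D(RT)$ is vacuous or firm. If it is vacuous, the conclusion holds, so assume that it is firm. By Lemma 1(c) it suffices to prove $R\rightsquigarrow T$.

The set $\mathcal D(R)$ is firm, so $\mathcal D(NW_1)$ is not vacuous. It is therefore firm, and $\mathcal M(N)$ has a constant support $S$. By P2 and Theorem 1, there are two cases.

*The set $\mathcal D(H_1)$ is firm.* Then $\mathcal D(H)$ and $\mathcal D(H_1Z)$ are firm. So the credal sets of $H_1,H_2,Z,Z_1,Z_2$ have constant support. Theorem 3 for $(H_1,H_2,Z)$ gives $Z\rightsquigarrow H$. Together with $HZ\to R$, Lemma 1 gives $Z\rightsquigarrow R$. Now Theorem 3 applies to $(Z_1,Z_2,R)$ and gives $R\rightsquigarrow Z$. With P3 we obtain $R\rightsquigarrow T$.

*The set $\mathcal D(H_1)$ is vacuous.* By P5 and Theorem 1, every $\mathcal D(Y_\delta)$ is vacuous. By P4 and Lemma 4, $S$ satisfies $\Delta$. By Lemma 5(a), $|S_R|=1$. Pasting $Q$ at the only possible value of $R$ returns $Q$, so $R\rightsquigarrow T$. ■

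### 5.2 A Counterexample from a Code

**Lemma 7** *If the matroid has a code, the rule is not valid.*

**Proof.-** Take $d$ and $\pi$ from Lemma 5(b). The variables $Y_\delta,Z_1,Z_2,T,W_1,W_2$ will be binary. We build coherent sets on several blocks of variables and then join them.

*Block $NW_1$.* Take the minimal set of the distribution under which $N$ follows $\pi$ and $W_1=0$. It satisfies $N\leftrightarrow W_1$ by Lemma 1(c), and its marginal on $N$ is $\mathcal D_\pi$.

*Blocks $NY_\delta$.* Let $\delta=(A,B|C)$ and $Y=Y_\delta$. Let $\mathcal M_\delta$ consist of the distributions $\pi(s)q(y|s_A)$, where $q$ is an arbitrary conditional distribution. Let $G$ be the convex cone of gambles

$$g=\sum_{c:\,\pi(c)>0}\ \sum_yI_cI_y\,g_{c,y},$$

where each $g_{c,y}$ is a gamble about $B$ that is zero or has $E_\pi[g_{c,y}|c]>0$. Every value $a$ of $A$ has positive probability, and conditional independence gives

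$$E_\pi[g(\cdot,y)\,|\,a]=\sum_c\pi(c|a)\,E_\pi[g_{c,y}|c]\ge0.\tag{5}$$

If $g\ne0$, the inequality is strict for some $(a,y)$.

Let $\mathcal D_\delta$ consist of the nonzero gambles that have positive lower expectation under $\mathcal M_\delta$ or dominate an element of $G$. By (5), the elements of $G$ have nonnegative expectation throughout $\mathcal M_\delta$, and a sum of them is $\le0$ only if all terms vanish. So $\mathcal D_\delta$ is coherent, with credal set $\mathcal M_\delta$.

Suppose that $f\ge g\in G$. If $f$ depends only on $N$, then either $g=0$ and $f\ge0$, or $E_\pi[f]>0$ by (5). So the marginal on $N$ is $\mathcal D_\pi$. If $f$ depends only on $AY$, then (5) gives $f\ge0$. So $\mathcal D_\delta(AY)$ is minimal. Clearly $A\rightsquigarrow Y$, and Lemma 1(c) gives $A\to Y$.

To prove $CY\to B$, let $f\in\mathcal D_\delta(CYB)$. If $f\ge g\in G$, take $m=0$, since $fI_cI_y\ge gI_cI_y\in G$. Otherwise take $0<\varepsilon<\underline E[f]$. Put $m(c,y)=E_\pi[f(c,y,B)|c]-\varepsilon$ if $\pi(c)>0$, and $m(c,y)=\min f$ if not. Under each member of $\mathcal M_\delta$, the distribution of $B$ given a possible $(c,y)$ is $\pi(\cdot|c)$. Hence $\underline E[m]=\underline E[f]-\varepsilon>0$. Each $(f-m)I_cI_y$ is in $G$ or is nonnegative. This proves P4.

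*Block $HZR$.* List as $\varphi_j$, $j\in\mathbb Z_p$, the maps $\mathbb Z_d\to\{0,1\}^2$ in which at least one of the two coordinates is constant. Let $H_1,H_2$ take values in $\mathbb Z_p$. For $h=(h_1,h_2)$, let $P_h$ be the distribution under which $R$ is uniform and $Z=\varphi_{h_1+h_2}(R)$. Let $\mathcal D'$ be the coherent set of nonzero gambles $f$ such that $f(h,\cdot)\in\mathcal D_{P_h}^0$ for every $h$.

Then $H\to Z$ holds with $m=0$. Each $f(h,\cdot)$ decomposes along $Z$ in $\mathcal D_{P_h}$, by Lemma 1(c). Assembling these decompositions gives $HZ\to R$.

For each $h$, the credal set contains the distribution under which $H=h$ and $ZR$ follows $P_h$. Given one of $h_1,h_2$, the other can be chosen to make $Z$ any constant. So the marginals on $H$, $H_1Z$ and $H_2Z$ are vacuous, which gives the first four statements of P2.

The marginal $\mathcal D'(RZ)=\bigcap_h\mathcal D_{P_h}$ is the minimal set of the convex hull of the $P_h$. In particular, $\mathcal D'(R)=\mathcal D_\pi(R)$. For $i=1,2$, the credal set about $RZ_i$ consists of all distributions with $R$ uniform. So $R\to Z_i$ by Lemma 1(c), and P2 holds.

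*Block $RZT$.* Let $\kappa_z$ be the distribution of $T$ with $\kappa_z(1)=(1+z_1+z_2)/4$. Let $\mathcal D''$ consist of the nonzero gambles

$$f=m+\sum_{r,z}I_rI_z\,g_{r,z},\qquad m\in\mathcal D'(RZ)\cup\{0\},\quad g_{r,z}\in\mathcal D^0_{\kappa_z}.$$

We have $E_{\kappa_z}[f(r,z,\cdot)]\ge m(r,z)$, with equality only if $g_{r,z}=0$. So $\mathcal D''$ is coherent, with marginal $\mathcal D'(RZ)$, as in [12, Theorem 1]. It satisfies P3 by construction. Its credal set is the convex hull of the distributions $P_h(r,z)\kappa_z(t)$.

We check that $\mathcal D''(RT)$ is firm. The members of its credal set are strictly positive, so it remains to prove minimality. Let $f\in\mathcal D''(RT)$, written as above. If $\underline E[m]>0$, then $\underline E[f]>0$. Otherwise $m\ge0$, and each $f(r,\cdot)$ is zero or has positive expectation under every $\kappa_z$. Since $R$ is uniform and $f\ne0$, again $\underline E[f]>0$.

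The conclusion fails in this block. As one coordinate of each $\varphi_j$ is constant, every member of the credal set satisfies

$$|P(T=1|R=0)-P(T=1|R=1)|\le1/4.$$

The constant maps $(0,0)$ and $(1,1)$ give two members for which both conditional probabilities are $1/4$ and $3/4$ respectively. Pasting one into the other at $R=0$ gives a difference of $1/2$. So $R\rightsquigarrow T$ fails, and with it $R\to T$.

*Block $RTW_2$.* Take the minimal set of the distributions under which $W_2=0$ and the law of $RT$ lies in the credal set of $\mathcal D''(RT)$. It is firm, and its marginal is $\mathcal D''(RT)$. Pasting at a value of $RT$ changes nothing, and pasting $Q$ at $W_2=0$ returns $Q$. So $RT\leftrightarrow W_2$ by Lemma 1(c).

*Joining the blocks.* Take the blocks in the order above. Each one after the first meets the union of the earlier ones in $N$, $R$, $RZ$ or $RT$, and the marginals agree there. By Lemma 2 there is a coherent set with all these marginals. It satisfies P1–P4 and violates $R\to T$.

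Finally, fix $h$ and $y$. Let $N$ follow $\pi$, let $H=h$, $Z=\varphi_{h_1+h_2}(R)$, $W_1=W_2=0$ and $Y_\delta=y$ for all $\delta$, and draw $T$ from $\kappa_Z$. By Lemma 2 this distribution is in the joint credal set. So every marginal on $H_1Y_\delta$ is vacuous, and P5 holds. ■

### 5.3 The Main Theorem

**Theorem 4** *Let the variables range over arbitrary finite sets with at least two elements. No algorithm decides whether a rule between redundancy statements is valid for coherent sets of desirable gambles. Moreover, the valid rules are not recursively enumerable.*

**Proof.-** The rule of a matroid can be computed from it. By Lemmas 6 and 7, it is valid exactly when the matroid has no code. Suppose that the valid rules could be enumerated. Given a matroid, we could search in parallel for its rule in that enumeration and for a code among the finite sets $S\subseteq\mathbb Z_d^\Gamma$, $d\ge2$. Exactly one search would stop. This contradicts the theorem of Kühne and Yashfe. A decidable set of rules is enumerable, so the first claim follows too. ■

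Redundancy statements are particular irrelevance statements. So the properties in [12, Theorem 3] cannot be extended to a sound and complete system by finitely many axioms, or by any recursively enumerable family of rules.

## 6 Conclusions

We have studied the implications between instances of the redundancy axiom under Moral's definition of irrelevance, for finite variables with at least two values. When all statements refer to the same joint set, they reduce to closure under union. When they may refer to different marginals, they are undecidable, although every one of these statements is trivially true in classical probability.

The proof depends on the gambles of lower prevision zero, which a credal set does not determine. As Example 1 shows, Theorem 1 is false if $\leftrightarrow$ is replaced by $\leftrightsquigarrow$. We do not know whether the rules for $\rightsquigarrow$, that is, for rectangularity of the marginals of a credal set, are decidable. We also leave open whether every invalid rule has a counterexample with a finite description.
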